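# Tournament Auctions with a Strong Bidder Earn at Least Four Fifths of Second-Price Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tournament auction of Anderlini and Kim, $N$ ex-ante identical bidders place binding bids, and the highest bid meets a strong bidder in a second-price final. This note finds how much the seller can lose by using it in place of a standard second-price auction. The assumptions are theirs: independent private values with positive differentiable densities, a truthful strong bidder whose mean value exceeds every rival value, and symmetric monotone equilibrium.

For every $N\ge2$ the tournament earns at least $4/5$ of second-price revenue, and for $N=2$ this constant is best possible. For every $N\ge 2$ the worst-case absolute loss is exactly $\frac14(1-1/N)^{N-1}$ times the highest possible first-stage value. In particular, no number of bidders makes the tournament superior for all distributions.

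**Keywords:** Tournament Auctions, Overbidding, Revenue Guarantees.

**JEL Classification:** C72, D44.

## 1. Introduction

Anderlini and Kim (2024) show that bidders who must qualify for a final, and cannot revise their bids once there, bid more than their values. When the opponent waiting in the final is strong, this raises revenue above that of a second-price auction as the number $N$ of first-stage bidders grows, with the distributions held fixed.

The rules of the tournament make no reference to these distributions. It is therefore natural to ask what a seller who does not know them can count on with a given $N$.

This note shows that the seller can lose, and by how much. The worst-case loss does not vanish as $N$ grows. As a share of the highest possible first-stage value, it is $1/8$ for $N=2$ and decreases to $1/(4e)$. The proportional loss never exceeds one fifth. It can come arbitrarily close to one fifth when $N=2$, and it can exceed 15 percent for every $N$.

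The guarantees hold in every symmetric monotone equilibrium of Anderlini and Kim's strong-bidder model. They need no regularity or hazard-rate condition.

The Appendix contains the proofs. Labels that begin with "A" refer to it.

## 2. Related Literature

The closest result is Proposition 7 of Anderlini and Kim (2024). It ranks the limits of the two revenues as $N\to\infty$, assuming differentiable equilibrium bids. Their Proposition 6 solves the strong-bidder model for uniform values. I know of no earlier worst-case revenue bound for this auction.

Other formats that encourage weak bidders to challenge a strong one include the Anglo-Dutch auction (Klemperer, 1998) and the Amsterdam auction (Goeree and Offerman, 2004). Fu et al. (2015) and Guruganesh et al. (2022) ask when *truthful* auctions that do not use the prior can improve on the second-price auction.

The proofs use the envelope formula of Myerson (1981), a standard rearrangement inequality, and weak duality. Bounding revenue through incentive constraints, without solving for equilibrium, is familiar from Hartline, Hoy and Taggart (2014) and Bergemann, Brooks and Morris (2017). The step particular to the tournament is the division of each value among price levels in Lemmas A.1 and A.2.

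## 3. Setup

### 3.1. Values

There is one object. All bidders are risk neutral and have independent private values. Each of $N\ge2$ first-stage bidders draws a value from $F$ on $[0,\bar v]$. The strong bidder draws $w$ from $G$ on $[0,\bar w]$.

Call $(F,G)$ **admissible** if the densities $f$ and $g$ are positive, bounded and differentiable on these intervals, and
$$E(w)>\bar v.$$
This is Anderlini and Kim's asymmetric case. Write
$$C(b)=\int_0^b \xi\,dG(\xi),\qquad c(b)=\frac{C(b)}{G(b)},\qquad \Gamma(b)=\int_0^bG(\xi)\,d\xi=bG(b)-C(b),$$
with $c(0)=0$. The function $c(b)=E(w\mid w\le b)$ is continuous and strictly increasing on $[0,\bar w]$. It equals $E(w)$ for $b\ge\bar w$.

### 3.2. The Two Auctions

In the tournament, the first-stage bidders submit sealed non-negative bids, with no cap and with ties broken at random. The highest bid is then compared, unchanged, with the strong bidder's bid. The higher of these two wins and pays the lower.

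As in Anderlini and Kim, **equilibrium** means that the strong bidder bids $w$, which is weakly dominant, and that the others use a common non-decreasing function $b(\cdot)$ that is optimal for every value. A first-stage bidder with value $v$ who qualifies with bid $b$ expects
$$\pi(b,v)=vG(b)-C(b).$$

Let $v_{(1)}\ge v_{(2)}$ be the two highest first-stage values. Expected revenue in the tournament is
$$R^{CA}(N)=E\min\{b(v_{(1)}),w\}.$$
In the truthful second-price auction among all $N+1$ bidders, with no reserve, it is
$$R^{NC}(N)=E\max\{v_{(2)},\min\{v_{(1)},w\}\}.$$
The superscripts follow Anderlini and Kim.

## 4. Results

### 4.1. Equilibrium

The first result ensures that the bounds below are not vacuous. It also removes the need to assume differentiable bids.

**Proposition 1 (Existence and Form of Equilibrium).** *Let $(F,G)$ be admissible and $N\ge2$. An equilibrium exists. Every equilibrium is continuous and strictly increasing, with $b(0)=0$, $v\le b(v)<\bar w$ and $\pi(b(v),v)\ge0$. It satisfies*
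$$F(v)^{N-1}C(b(v))=\int_0^v\xi\,d\big[F(\xi)^{N-1}G(b(\xi))\big].\tag{1}$$

Overbidding and strict monotonicity already appear in Anderlini and Kim's Proposition 3 and its proof.

### 4.2. How Overbidding Can Lose Revenue

Consider a market in which each first-stage value is close to either $\ell$ or $1$, and $w$ is nearly always close to either $0$ or $1$. A long, thin upper tail lifts $E(w)$ above $1$.

**Proposition 2 (A Family of Examples).** *Fix $0<p<\ell<1$ and $0<q<1$. There are admissible pairs $(F_n,G_n)$ with $\bar v=1$ such that, for every $N\ge2$ and every choice of equilibria, as $n\to\infty$,*
$$R^{CA}(N)\to \ell+(1-\ell)Q_2,\qquad R^{NC}(N)\to \ell+(1-\ell)(Q_2+pQ_1).\tag{2}$$
*Here $Q_1=Nq(1-q)^{N-1}$ and $Q_2=1-(1-q)^N-Q_1$.*

In these examples the competition to qualify pushes nearly all bids into the tail. There, a higher bid raises the expected payment but barely changes the chance of beating the strong bidder. The first stage becomes, in effect, a first-price auction in expected payments. The seller earns what a second-price auction would earn with the strong bidder absent.

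**Remark 1 (Extra Bidders Do Not Compensate).** Fix $M\ge2$ and take $q$ so small that $M^2q^2/2<2pq(1-q)$. Since $Q_2\le N^2q^2/2$, (2) yields a single admissible pair for which, in all equilibria,
$$R^{CA}(N)<R^{NC}(2)\qquad\text{for every }N=2,\dots,M.$$
So no distribution-free number of additional first-stage bidders, in the spirit of Bulow and Klemperer (1996), makes up for the loss.

### 4.3. The Largest Absolute Loss

For absolute losses, these examples are the worst possible at every $N$.

**Proposition 3 (Absolute Loss).** *Fix $N\ge2$ and $\bar v>0$. Over all admissible pairs with this $\bar v$, and all their equilibria,*
$$\sup\big[R^{NC}(N)-R^{CA}(N)\big]=\frac{\bar v}{4}\Big(1-\frac1N\Big)^{N-1}.\tag{3}$$

The right side exceeds $\bar v/(4e)$ for all $N$. The limit comparison of Anderlini and Kim therefore cannot be made uniform over distributions, even with an error term that vanishes in $N$.

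### 4.4. The Largest Proportional Loss

Proposition 3 says little when revenue is small relative to $\bar v$. The main result covers such markets as well.

**Proposition 4 (Four Fifths).** *For every admissible pair, every $N\ge2$ and every equilibrium,*
$$R^{CA}(N)\ \ge\ \frac45\,R^{NC}(N).\tag{4}$$
*For $N=2$ no larger constant is valid. For every $N\ge2$ there is an admissible pair with $R^{CA}(N)<0.85\,R^{NC}(N)$ in all equilibria.*

The constant is approached in Proposition 2 with $N=2$, $q=1/3$ and $\ell\downarrow p=1/4$. Tournament revenue then tends to $1/3$, and second-price revenue to $5/12$.

The difficulty in proving (4) is that tournament revenue depends on $G$ at the bids, while second-price revenue depends on $G$ at the values. The two can be arbitrarily far apart. The proof spreads each overbid $b(v)-v$ across the price levels $t<b(v)$ in proportion to $G(t)$. Equilibrium then imposes a simple integral constraint at each level, and the comparison can be made one level at a time.

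**Remark 2 (What Remains Open).** For $N\ge3$, Proposition 4 places the worst ratio in $[0.8,0.85)$ but does not determine it. The examples also use bimodal distributions and let $\bar w$ grow without bound. Narrower classes of distributions may admit better guarantees.

## Appendix

### Proof of Proposition 1

Write $z(v)=F(v)^{N-1}$ and $x(v)=G(b(v))$.

**Step 1: Properties of any equilibrium.** Each type $v>0$ qualifies with positive probability and can secure zero by bidding zero. Hence $c(b(v))\le v$. Because $\bar v<E(w)$, this gives $b(v)<\bar w$ and $b(0)=b(0+)=0$.

Every positive bid therefore qualifies with positive probability. Each type $v>0$ can earn a positive payoff by bidding $v$, and so earns one in equilibrium.

The function $\pi(\cdot,v)$ is strictly increasing on $[0,v]$ and strictly decreasing on $[v,\bar w]$. Thus $b(v)\ge v$. If $b$ were constant on an interval, a positive type in that interval would gain by raising its bid slightly to win the ties. So $b$ is strictly increasing.

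The equilibrium payoff $U(v)=z(v)\pi(b(v),v)$ is a maximum of 1-Lipschitz functions of $v$, and hence continuous. At any $v>0$, the one-sided limits of $b$ therefore give the same value of $\pi(\cdot,v)$ as $b(v)$ does. These bids all lie in $[v,\bar w]$, so they coincide. Thus $b$ is continuous.

The envelope formula gives $U(v)=\int_0^v z(\xi)x(\xi)\,d\xi$. Integration by parts yields (1).

**Step 2: Existence.** For this step only, extend $f$ and $g$ to positive continuous functions on $[0,\infty)$, and extend $F,G,C,c$ by their defining integrals. On the open quadrant $v,b>0$ put
$$X=(b-v)^+g(b)F(v),\qquad Y=(N-1)f(v)\,\pi(b,v)^+.$$
Since $c(b)<b$, we have $X+Y>0$. Consider the system
$$(\dot v,\dot b)=\frac{(X,Y)}{X+Y}.$$
Its right side is bounded and continuous. It equals $(0,1)$ when $v\ge b$, and $(1,0)$ when $v\le c(b)$. Solutions therefore cannot leave the region $c(b)\le v\le b$.

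By Peano's theorem there is a solution that starts from $(\varepsilon,\varepsilon)$ at time $\tau=2\varepsilon$ and continues for all later times, with $v+b=\tau$. These solutions are 1-Lipschitz. On compact time intervals in $(0,\infty)$ they stay in a compact subset of the open quadrant. Letting $\varepsilon\downarrow0$, the Arzelà–Ascoli theorem gives a solution on $(0,\infty)$ that lies in the same region and has $v+b=\tau$.

Along this solution, $b-v$ and $v-c(b)$ are non-negative, and each would have derivative $1$ at any zero. Both are therefore positive, and so $\dot v,\dot b>0$. Since $b\ge\tau/2$, the bid eventually reaches $\bar w$. At that point $v>c(\bar w)>\bar v$.

The curve thus defines a strictly increasing, continuously differentiable function $b$ on $(0,\bar v]$, with $v<b(v)<\bar w$ and $b(0+)=0$. Set $b(0)=0$. The equation $Xb'=Y$ is equivalent to $(zC(b))'=v(zx)'$.

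The payoff of type $v$ from bidding $b(\xi)$ consequently has derivative $(v-\xi)(zx)'(\xi)$ in $\xi$. It is maximized at $\xi=v$. Raising the bid beyond $b(\bar v)$ leaves the chance of qualifying unchanged and lowers $\pi$. Hence $b$ is an equilibrium. ∎

### Ranks and Price Levels

The remaining proofs index a bidder by the **rank** $z=F(v)^{N-1}$. Let $V(z)$ and $B(z)$ be the value and the bid at rank $z$. From now on, $x(z)=G(B(z))$. Equation (1) reads
$$zC(B(z))=\int_0^z V(\xi)\,d[\xi x(\xi)].\tag{A.1}$$
Continuity of $B$ gives $dC(B)=B\,dx$. Hence $d[zC(B)]=B\,d(zx)-\Gamma(B)\,dz$ as Stieltjes measures. With Proposition 1, this yields
$$0\le (B-V)x\le\Gamma(B),\qquad (B-V)\,d(zx)=\Gamma(B)\,dz.\tag{A.2}$$

Given $G$, call $(V,B)$ a **schedule** if both functions are continuous and strictly increasing on $[0,1]$, vanish at $0$, and satisfy $B(1)<\bar w$ and (A.2). Every equilibrium gives a schedule.

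The definition does not involve $N$. For any schedule and any $N$, define the two revenues as in Section 3, drawing $N$ independent ranks with distribution function $z^{1/(N-1)}$.

The second-highest rank has density
$$A(z)=N\big(1-z^{1/(N-1)}\big).$$
The probabilities that exactly one rank, and at least two ranks, exceed $z$ are
$$P_1(z)=zA(z),\qquad P_2(z)=\int_z^1A.$$
Conditional on the highest rank being $z$, the second-highest is uniform on $[0,z]$.

For each price level $t\in(0,B(1))$ define
$$p=1-G(t),\qquad s=B^{-1}(t),\qquad y=V^{-1}(\min\{t,V(1)\}).$$
Their dependence on $t$ is suppressed. We have $p,s\in(0,1)$ and $s\le y\le1$. Integrating the probability that revenue exceeds $t$ gives
$$R^{CA}=\int_0^{B(1)}p\,[P_1(s)+P_2(s)]\,dt,\qquad R^{NC}=\int_0^{B(1)}[pP_1(y)+P_2(y)]\,dt.\tag{A.3}$$
Finally, for $z>0$ put
$$\theta(z)=1-\frac{B(z)-V(z)}{\Gamma(B(z))}.$$

**Lemma A.1 (Comparison by Price Level).** *Fix a schedule and $\kappa\ge0$. Let $\nu_t(z)$ be bounded, measurable and non-increasing in $t$, and put $\omega_t=(1+\kappa)A-\nu_t$. Then*
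$$R^{NC}-(1+\kappa)R^{CA}\le\int_0^{B(1)}J(t)\,dt,$$
*where*
$$J(t)=pP_1(y)-\kappa P_2(y)+\int_y^1\nu_t-p\int_s^1\nu_t-(1+\kappa)pP_1(s)+(1-p)\int_s^1\theta\omega_t.\tag{A.4}$$

*Proof.* Define $V_t(z)=0$ for $z\le s$, and
$$V_t(z)=1-G(t)\frac{B(z)-V(z)}{\Gamma(B(z))}=p+(1-p)\theta(z)\qquad\text{for }z>s.$$
When $z>s$ we have $G(t)\le x(z)$, so (A.2) gives $0\le V_t(z)\le1$. The definition of $\Gamma$ gives $\int V_t(z)\,dt=V(z)$. Therefore
$$\int P_2(y)\,dt=\int_0^1VA\,dz=\iint V_tA\,dz\,dt.$$

Fix $z$. Among functions of $t$ with values in $[0,1]$ and integral $V(z)$, the indicator of $(0,V(z))$ has the largest integral against any non-increasing weight. Since $t<V(z)$ exactly when $y<z$, integration over $z$ gives
$$\int\Big[\int_y^1\nu_t\,dz-\int_0^1V_t\nu_t\,dz\Big]dt\ge0.$$
Combining the last two displays with (A.3),
$$R^{NC}\le\int\Big[pP_1(y)-\kappa P_2(y)+\int_y^1\nu_t+\int_0^1V_t\omega_t\Big]dt.$$
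Now substitute
$$\int_0^1V_t\omega_t=(1+\kappa)pP_2(s)-p\int_s^1\nu_t+(1-p)\int_s^1\theta\omega_t,$$
and subtract $(1+\kappa)R^{CA}$ using (A.3). ∎

**Lemma A.2 (The Incentive Constraint at One Level).** *Fix a schedule and a price level. Let $\omega,\lambda\ge0$ be continuous on $[s,1]$, with $\lambda$ non-increasing. Then*
$$\int_s^1\theta\omega\le sp\,\lambda(s)+\int_s^1\big(\sqrt\omega-\sqrt\lambda\big)^2.$$

*Proof.* By (A.2), $B>V$, and hence $\theta<1$, almost everywhere. Put
$$k=\frac{\theta}{1-\theta}=\frac{\Gamma(B)}{B-V}-1.$$
Using (A.2) and $x(s)=1-p$, for every $z\in[s,1]$ we have
$$K(z):=\int_s^zk\le zx(z)-sx(s)-(z-s)\le sp.$$
Integration by parts then gives
$$\int_s^1k\lambda=K(1)\lambda(1)+\int_s^1K\,d(-\lambda)\le sp\,\lambda(s).$$
The result follows because, almost everywhere,
$$\theta\omega-k\lambda=\omega+\lambda-(1-\theta)\omega-\frac{\lambda}{1-\theta}\le\big(\sqrt\omega-\sqrt\lambda\big)^2.\qquad∎$$

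### Proof of Proposition 2

In this proof $p$ is the constant in the statement. Choose $F_n$ with smooth positive densities on $[0,1]$, converging weakly to $(1-q)\delta_\ell+q\delta_1$. For $n\ge2$ let
$$G_n=(1-1/n)\,G_n^0+(1/n)\,G_n^1.$$
Here $G_n^0$ has a smooth density with compact support in $(0,1)$ and converges weakly to $(1-p)\delta_0+p\delta_1$. The density of $G_n^1$ is proportional to $(1+t)^{-2}$ on $[0,\bar w_n]$. Its mean diverges with $\bar w_n$, so we can choose $\bar w_n$ to make that mean exceed $n$.

Then $(F_n,G_n)$ is admissible, and
$$c_n(1)\to p,\qquad 1-G_n(t)\le\frac1{n(1+t)}\quad\text{for }t\ge1.\tag{A.5}$$
Second-price revenue is a continuous function of the values and is at most $1$. Weak convergence gives the second limit in (2).

Take any equilibria, and set $\hat V_n(z)=z^{-1}\int_0^zV_n$. This is the expected second-highest first-stage value when the highest rank is $z$. For fixed $z>0$ it converges to a limit of at least $\ell$. Integrating (A.1) by parts, and using the monotonicity of $x_n$,
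$$c_n(B_n(z))=V_n(z)-\int_0^z\frac{\xi x_n(\xi)}{z\,x_n(z)}\,dV_n(\xi)\ \ge\ V_n(z)-\int_0^z\frac\xi z\,dV_n(\xi)=\hat V_n(z).$$
Since $\ell>p$, (A.5) implies that $B_n(z)>1$ for all large $n$. It follows that
$$x_n(z)\to1,\qquad B_n(z)\,(1-x_n(z))\to0.$$

Next, expand $d[\xi x_n]$ in (A.1). Use $V_n,x_n\le1$ and $\int_0^z\xi\,dx_n\le\int_0^z(1-x_n)\,d\xi$. Together with the lower bound on $c_n(B_n(z))$, this gives
$$x_n(z)\hat V_n(z)\le C_n(B_n(z))\le\hat V_n(z)+\frac1z\int_0^z(1-x_n)\,d\xi.$$
Hence $C_n(B_n(z))-\hat V_n(z)\to0$.

Tournament revenue conditional on highest rank $z$ is $C_n(B_n(z))+B_n(z)(1-x_n(z))$. Each of these two terms is at most $1$. By dominated convergence, $R^{CA}(N)$ has the same limit as $E(v_{(2)})$, namely $\ell+(1-\ell)Q_2$. ∎

### Proof of Proposition 3

Put $z^*=(1-1/N)^{N-1}$. In Proposition 2 take $p=1/2$, $q=1/N$ and $\ell\downarrow1/2$. The limiting loss $(1-\ell)pQ_1$ tends to $z^*/4$. After rescaling values, this shows that the supremum in (3) is at least $\bar vz^*/4$.

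For the upper bound, note that $P_1$ increases on $[0,z^*]$ and decreases afterwards. Also $A(z^*)=1$, so $P_1(z^*)=z^*$. Apply Lemma A.1 with $\kappa=0$ and
$$\nu_t(z)=p\,\max\{P_1'(z),0\}\,\mathbf 1\{t<\bar v\},$$
which is non-increasing in $t$. It suffices to show that $J(t)\le0$ for $t\ge\bar v$, and that $J(t)\le z^*/4$ for $t<\bar v$.

**Case 1: $t\ge\bar v$.** Here $y=1$ and $\nu_t=0$. Lemma A.2 with $\omega=\lambda=A$ gives $\int_s^1\theta A\le pP_1(s)$. Hence $J(t)\le-p^2P_1(s)\le0$.

**Case 2: $t<\bar v$ and $s\ge z^*$.** Now $\nu_t$ vanishes on $[s,1]$, and $P_1(y)\le P_1(s)$. The same application of Lemma A.2 gives
$$J(t)\le p(1-p)P_1(s)\le z^*/4.$$

**Case 3: $t<\bar v$ and $s<z^*$.** We have $pP_1(y)+\int_y^1\nu_t\le pz^*$ and $\int_s^1\nu_t=p[z^*-P_1(s)]$. Thus
$$J(t)\le p(1-p)[z^*-P_1(s)]+(1-p)\int_s^1\theta\omega_t.\tag{A.6}$$
On $[z^*,1]$ we have $\omega_t=A$. On $[0,z^*]$,
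$$\omega_t(z)=1+[N(1-p)-1]\big[1-(z/z^*)^{1/(N-1)}\big].$$

Suppose first that $N(1-p)\ge1$. Then $\omega_t$ is non-negative, non-increasing and at most $A$. Lemma A.2 with $\lambda=\omega_t$ bounds the integral in (A.6) by $pP_1(s)$. So $J(t)\le p(1-p)z^*\le z^*/4$.

Suppose instead that $N(1-p)<1$. Then $p>1/2$ and $1-N(1-p)\le2p-1$. Take $\lambda=\min\{1,A\}$. This equals $\omega_t$ on $[z^*,1]$. On $[0,z^*]$ it equals $1$, and
$$0\le1-\sqrt{\omega_t}\le1-\omega_t\le(2p-1)(1-z/z^*).$$
Lemma A.2 now bounds the integral in (A.6) by $pP_1(s)+(2p-1)^2z^*/3$. Since $1-p<1/2$,
$$\frac{J(t)}{z^*}\le p(1-p)+\frac{(2p-1)^2}{6}=\frac14-\frac{(2p-1)^2}{12}\le\frac14.\qquad∎$$

### Proof of Proposition 4

Steps 1 to 3 prove (4) for $N=2$ and every schedule. Step 4 extends it to all $N$. Step 5 gives the examples.

**Step 1: The weights.** For $N=2$,
$$A(z)=2(1-z),\qquad P_1(z)=2z(1-z),\qquad P_2(z)=(1-z)^2.$$
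Set $\kappa=1/4$ and $a=3/5$. Define
$$m=\begin{cases}\dfrac{(4p+1)^2}{4(8p+1)}&\text{if }p\le\frac12,\\[2mm] \dfrac9{20}&\text{if }p\ge\frac12,\end{cases}\qquad\qquad \nu_t(z)=\frac{2m}{a^2}\,(a-z)^+.$$
The number $m$ is non-decreasing in $p$. Hence $\nu_t$ is non-increasing in $t$, and Lemma A.1 applies. It suffices to prove that $J(t)\le0$ at every level.

Put $\gamma=\frac32-\frac{10}3m\ge0$. Then
$$\omega_t=\omega^0+\omega^1,\qquad \omega^0(z)=\min\{1,\tfrac52(1-z)\},\qquad \omega^1(z)=\gamma\,(1-z/a)^+.$$

One integral is needed twice. Suppose $\omega$ falls linearly from $W$ to $0$ with slope $-5/2$, and let $\lambda=\min\{\omega,(1-d)^2W\}$ with $d\in[0,1]$. Over that interval,
$$\int\big(\sqrt\omega-\sqrt\lambda\big)^2=\frac{2W^2}5\int_{(1-d)^2}^1\big(\sqrt\xi-1+d\big)^2d\xi=\frac{W^2d^3(4-d)}{15}.\tag{A.7}$$

**Step 2: Levels with $s\ge a$.** The terms in $\nu_t$ vanish from (A.4). Write $\sigma=1-s\in(0,\frac25]$ and $1-y=\eta\sigma$, where $\eta\in[0,1]$. Choose $d\in[0,0.56]$ such that
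$$\tfrac53\,d^3(4-d)=\eta^2.$$
This is possible because the left side is $0$ at $d=0$ and exceeds $1$ at $d=0.56$.

Apply Lemma A.2 with $\lambda$ as in (A.7) and $W=\frac52\sigma$. The integral in (A.7) equals $\eta^2\sigma^2/4$, so
$$J(t)\le2p\eta\sigma(1-\eta\sigma)-\frac{\eta^2\sigma^2}4-\frac52p\sigma(1-\sigma)+(1-p)\Big[\frac52p\sigma(1-\sigma)(1-d)^2+\frac{\eta^2\sigma^2}4\Big].$$
Dropping the factor $1-p$ on the first term in brackets gives
$$J(t)\le p\sigma\Big[2\eta-\frac94\eta^2\sigma-\frac52(1-\sigma)\,d(2-d)\Big].$$
The new bracket is affine in $\sigma$. It is enough to check that it is non-positive at $\sigma=0$ and at $\sigma=2/5$.

At $\sigma=0$, squaring shows that it suffices to have $16\,d(4-d)\le15(2-d)^2$. This is equivalent to $31(2-d)^2\ge64$, which holds because $2-d\ge1.44$.

At $\sigma=2/5$, use
$$2\eta=2d\sqrt{\tfrac53(4d-d^2)}\le d\big(\tfrac53+4d-d^2\big).$$
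The bracket is then at most
$$d\Big(-\frac43+\frac{11}2d-7d^2+\frac32d^3\Big)\le d\Big(-\frac43+\frac{11}2d-6d^2\Big)\le d\Big(-\frac43+\frac{121}{96}\Big)\le0.$$

**Step 3: Levels with $s<a$.**

*Step 3-a: Removing $y$.* The terms of (A.4) that involve $y$ satisfy
$$2py(1-y)-\frac{(1-y)^2}4+m\big[(1-y/a)^+\big]^2\le H:=\begin{cases}\dfrac{4p^2}{8p+1}&\text{if }p\le\frac12,\\[2mm]\dfrac p2-\dfrac1{20}&\text{if }p\ge\frac12.\end{cases}$$
For $p\le1/2$, the first two terms sum to $H-m(1-y/y^*)^2$, where $y^*=(4p+1)/(8p+1)\ge a$. The bound follows from $(1-y/a)^+\le|1-y/y^*|$. For $p>1/2$, use the case $p=1/2$ together with $2y(1-y)\le1/2$.

Put $\Delta=pm-H$. Then
$$\Delta=\frac{p(1-4p)^2}{4(8p+1)}\quad\text{if }p\le\tfrac12,\qquad\quad \Delta=\frac{1-p}{20}\quad\text{if }p\ge\tfrac12.$$
In both cases $\Delta\ge0$.

*Step 3-b: Removing $s$.* Let $d\in[0,1]$. Apply Lemma A.2 to $\omega^1$ with $\lambda=\omega^1$, and to $\omega^0$ with $\lambda=\min\{\omega^0,(1-d)^2\}$. Adding the results, and using (A.7) with $W=1$ on $[a,1]$,
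$$\int_s^1\theta\omega_t\le sp\,\omega_t(s)-sp\,d(2-d)+(a-s)d^2+\frac4{15}d^3.$$
Write $s=ar$ with $r\in(0,1)$. Then
$$\int_s^1\nu_t+s\nu_t(s)=m(1-r^2),\qquad \tfrac54P_1(s)=s[\omega_t(s)+\nu_t(s)],\qquad \omega_t(s)=1+\gamma(1-r).$$
Substituting in (A.4),
$$J(t)\le-\Delta+pmr^2-ap^2r[1+\gamma(1-r)]-(1-p)\Big[arp\,d(2-d)-a(1-r)d^2-\frac4{15}d^3\Big].$$
Set $d=rh$, where $h\in[0,1]$ will depend only on $p$. Use the inequalities
$$1\ge r^2(3-2r),\qquad r[1+\gamma(1-r)]\ge r^2[1+(1+\gamma)(1-r)].$$
They give $J(t)\le r^2L(r)$, where
$$L(r)=pm-\Delta(3-2r)-ap^2[1+(1+\gamma)(1-r)]-(1-p)\Big[aph(2-rh)-a(1-r)h^2-\frac4{15}rh^3\Big].$$
Since $L$ is affine in $r$, it remains to make both of the following non-positive:
$$L(1)=H-ap^2-(1-p)\Big[aph(2-h)-\frac4{15}h^3\Big],$$
$$L(0)=H-2\Delta-ap^2(2+\gamma)-(1-p)\,ah(2p-h).$$

*Step 3-c: Choosing $h$.* If $p\ge1/2$, take $h=1/2$. Then
$$L(1)=-\frac{9p^2-p+1}{60}<0,\qquad L(0)\le\frac p2-\frac65p^2<0.$$

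If $p<1/2$, take $h=4p/(8p+1)$. Substitution gives
$$L(1)=-\frac{p^2\,(21-64p+592p^2+1152p^3)}{15(8p+1)^3},\qquad L(0)=-\frac{p\,T(p)}{10(8p+1)^2},$$
where
$$T(p)=5-72p+128p^2+1200p^3-640p^4.$$
We have $L(1)<0$ because $64^2<4\cdot21\cdot592$.

For $L(0)$, note that $T''(p)=256+7200p-7680p^2\ge256$ on $[0,\frac12]$. Also
$$T(1/9)=\frac{845}{6561}>\frac18,\qquad |T'(1/9)|=\frac{1912}{729}<3.$$
By Taylor's theorem,
$$T(p)\ge\frac18-3\,\big|p-\tfrac19\big|+128\big(p-\tfrac19\big)^2\ge\frac18-\frac9{512}>0.$$
Hence $L(0)<0$ as well. So $J(t)\le0$ at every level, and (4) holds for $N=2$ and every schedule.

**Step 4: More than two first-stage bidders.** Fix a schedule. Conditional on highest rank $z$, five times tournament revenue less four times second-price revenue is
$$\Psi(z)=5E\min\{B(z),w\}-\frac4z\int_0^zE\max\big\{V(\xi),\min\{V(z),w\}\big\}\,d\xi.$$
This function is bounded, and its formula does not involve $N$.

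For each $\zeta\in(0,1]$, the pair $z\mapsto(V(\zeta z),B(\zeta z))$ is again a schedule, since (A.2) is preserved. With two bidders the highest rank has density $2z$. Steps 1 to 3, applied to the rescaled schedule, therefore give
$$I(\zeta):=\int_0^\zeta\Psi(z)\,z\,dz\ge0.$$

For $N>2$ put $\alpha=1-1/(N-1)\in(0,1)$. The highest rank has density $\frac N{N-1}z^{1-\alpha}$. Since $z^{-\alpha}=1+\int_z^1\alpha\zeta^{-\alpha-1}d\zeta$, Fubini's theorem gives
$$5R^{CA}(N)-4R^{NC}(N)=\frac N{N-1}\Big[I(1)+\int_0^1\alpha\zeta^{-\alpha-1}I(\zeta)\,d\zeta\Big]\ge0.$$

**Step 5: The examples.** In Proposition 2 take $p=1/4$ and let $\ell\downarrow1/4$. The limiting ratio $R^{CA}(N)/R^{NC}(N)$ tends to
$$\frac{1+3Q_2}{1+3Q_2+\frac34Q_1}.\tag{A.8}$$
For $N=2$ and $q=1/3$ we have $Q_1=4/9$ and $Q_2=1/9$. Then (A.8) equals $4/5$.

For general $N$ take $q=1/(2N)$. Then
$$Q_1=\tfrac12\big(1+\tfrac1{2N-1}\big)^{-(N-1)}\ge\tfrac12e^{-1/2}>0.303.$$
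Since $1-1/N\le(1-\xi/N)^2$ for $0\le\xi\le1/2$,
$$Q_2=\int_0^{1/2}\Big(1-\frac1N\Big)\,\xi\,\Big(1-\frac\xi N\Big)^{N-2}d\xi\le\int_0^{1/2}\xi e^{-\xi}\,d\xi<0.091.$$
So (A.8) is less than $1.273/1.5<0.85$. The limits in Proposition 2 hold for every choice of equilibria. For $\ell$ close to $1/4$ and $n$ large, the ratio is therefore below $0.85$ in all equilibria. ∎
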